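# Beyond Small Gain: Data-Driven Sliding Mode Control of Networks with Worst-Case Optimal Cluster-Wise Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global stabilization of nonlinear networks from one finite trajectory per subsystem. We assume a known dictionary, constant input matrices, and a bound $d$ on the coupling that the inputs cannot cancel. The data may be corrupted by matched perturbations, subject to an excitation condition, and are otherwise exact. In place of a small-gain condition, we solve independent matrix inequalities on *overlapping clusters* and combine their solutions into a distributed *integral sliding mode (ISM)* controller. Suppose that these inequalities are feasible at the level $\psi(\mu)=\sqrt{\mu^2+2\varepsilon d(d+\mu)}$, where $\mu>0$ and $\varepsilon$ depends only on the graph and the clusters. Then the controller rejects matched perturbations exactly, ensures global exponential stability, and has $L_2$-gain at most $1/\mu$ from unmatched perturbations. The nonlinearities need not be matched. When they are, the inequalities are semidefinite programs, which are feasible whenever *any* controller, even a centralized one that knows the model, has gain below $1/\psi(\mu)$. We further prove that $\psi$ is optimal *for every graph and every choice of clusters*: any certificate of gain below $1/\mu$ that consists of separate tests on the clusters rejects some network whose optimal gain is at most $1/\psi(\mu)$. On lines, rings, trees, and grids, clusters of width $\ell$ give $\varepsilon=O(\ell^{-2})$, regardless of the network size.

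**Index Terms.** Large-scale networks, data-driven control, integral sliding mode control, compositional techniques, fundamental limitations.

## I. Introduction

Large-scale networks are usually too big for centralized synthesis, and their subsystems are seldom modeled accurately. Compositional data-driven methods address both difficulties by designing local controllers from local experiments. Most of them render each subsystem input-to-state stable (ISS) with respect to its neighbors and then invoke a small-gain theorem [2].

Samari, Incremona, Ferrara, and Lavaei [1] combined this strategy with ISM control. Their main result gives global asymptotic stability (GAS) under persistent matched perturbations. It requires unperturbed data, matched nonlinearities, and a small-gain condition. That condition is only sufficient, and it excludes strongly coupled networks that are easy to stabilize. This raises two questions: how much conservatism is unavoidable in a compositional certificate, and can a data-driven design attain that limit?

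### A. Related Work on Data-Based Network Control

The small-gain approach covers polynomial subsystems in [3], and infinite networks with noisy state measurements and unknown couplings in [4]. Dissipativity-based conditions for linear networks are given in [5]. The network-level conditions in these works are sufficient only. Sliding mode design from disturbed data is studied for single systems in [6], [7]. The distinction between conservatism caused by a method and conservatism caused by limited information is studied for distributed stability certificates in [8].

### B. Related Work on Localization

Overlapping decompositions go back to [9], and superposing local closed-loop responses is central to system level synthesis [10]. For known linear models, truncated linear-quadratic controllers are near-optimal under uniform stabilizability and graph-growth assumptions [11]. There, stabilizability is assumed, whereas here it has to be certified.

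Our quadratic partitions of unity come from the IMS localization formula [12]. The closest precedent for our bounds is [13], where pseudospectra of tridiagonal operators are enclosed using one-sided truncations, with a sharp penalty proportional to $2\sin(\pi/(2\ell+2))$; see [14] for Abelian groups. Our threshold $\psi(0)$ on a line is a control counterpart of that penalty. Lemma 4 is a finite, quantitative relative of the equivalence between property A and operator norm localization [15].

### C. Main Contribution

For dictionary-based networks with bounded coupling strength and data satisfying Assumption 1, we establish the following.

1. Independent cluster inequalities yield global exponential stability, with no small-gain test (Theorem 1). The result admits matched perturbations in the data, unmatched nonlinearities, and sector-bounded unmatched perturbations, none of which is covered by [1].
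2. The cluster inequalities are feasible whenever their centralized version is. For matched nonlinearities, the latter characterizes the best gain achievable by any controller (Theorem 2).
3. The resulting loss is exactly the least worst-case loss of any cluster-wise certificate, for every graph, cluster family, coupling bound, and performance level (Theorem 3).

A weighted version with one-node clusters contains the main result of [1] (Remark 2). With larger clusters, the price is a dynamic controller that communicates within each cluster.

## II. Problem Formulation

### A. Notation

The Euclidean, induced, and $L_2[0,\infty)$ norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_2$. We write $\mathrm{He}(M)=M+M^\top$, and $M^\dagger$ for the pseudoinverse. The subsystems are the vertices $\mathcal V=\{1,\dots,N\}$ of an undirected graph $\mathcal G$ with at least one edge. The neighbors of $i$ form the set $N_i$, and one-way influences are represented by zero blocks. Dropping the index $i$ denotes stacking for vectors and block-diagonal concatenation for matrices.

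### B. Individual Subsystems

**Definition 1 (Subsystem).** Subsystem $i$ evolves as
$$\dot x_i=A_iZ_i(x_i,w_i)+D_iw_i+B_i(u_i+\gamma_i)+p_i, \tag{1}$$
where $w_i=(x_j)_{j\in N_i}$. The matrices $A_i$ and $B_i$ are unknown, and $B_i$ has full column rank. The dictionary $Z_i$ is known and continuously differentiable, with $Z_i(0)=0$. The matrix $D_i$ is known and may be zero, since unknown couplings can be placed in the dictionary. The perturbations $\gamma_i(x,t)$ and $p_i(x,t)$ are locally bounded, continuous in $x$, and measurable in $t$. The *matched* one satisfies $|\gamma_i|\le\bar\gamma_i(x_i,w_i)$ for a known continuous $\bar\gamma_i$. The *unmatched* one satisfies $B_i^\top p_i=0$.

Let $\Pi_i$ be the orthogonal projector onto $\ker B_i^\top$. Set $\Psi_i=\int_0^1\partial Z_i(sx_i,sw_i)\,ds$, where $\partial Z_i$ is the Jacobian, so that $Z_i=\Psi_i[x_i;w_i]$. Define the block matrix $\bar A(x)$ by
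$$\big[\bar A_{ii}\;\;(\bar A_{ij})_{j\in N_i}\big]=\Pi_i\big(A_i\Psi_i+[0\;\;D_i]\big), \tag{2}$$
with all other blocks zero. Then $\bar A(x)x$ is the part of the drift that the inputs cannot cancel.

We call the network *matched* if this part is linear, in which case $\bar A$ is constant. The networks in [1] are matched and have $p=0$.

### C. Interconnected Network

**Definition 2 (Coupling Strength).** The network has coupling strength at most $d$ if
$$\sum_{j\in N_i}\sum_{l\in N_j}\|\bar A_{ij}(x)\bar A_{lj}(x)^\top\|\le d^2\quad\text{for all } i,x. \tag{3}$$

The number $d$ need not be small. For a matched network, every controlled trajectory of (1) is, for some input signal $\tilde u$, a trajectory of
$$\dot x=\bar Ax+B\tilde u+p. \tag{4}$$
This provides a benchmark that covers all controllers.

**Definition 3 (Margin).** The margin $\mu^\ast\in[0,\infty]$ of a matched network is the supremum of all $\mu>0$ with the following property, and is zero if there is none. For each continuous, compactly supported $p$ with $B^\top p=0$, some locally integrable $\tilde u$ gives $\mu\|x\|_2\le\|p\|_2$ in (4) from $x(0)=0$.

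No controller has $L_2$-gain below $1/\mu^\ast$, even if it is centralized, nonlinear, and model-based. If some controller achieves GAS for $p=0$, then $(\bar A,B)$ is stabilizable, and hence $\mu^\ast>0$.

### D. Overlapping Clusters

**Definition 4 (Clusters and Defect).** Let $(S_k)$ be a finite family of sets covering $\mathcal V$. *Weights* are numbers $\chi_k(i)\ge0$ that vanish for $i\notin S_k$ and make each $\chi(i)=(\chi_k(i))_k$ a unit vector. Their *defect* is
$$\varepsilon=\max_{i,\;j\in N_i}(1-c_{ij})\in[0,1],\qquad c_{ij}=\chi(i)^\top\chi(j). \tag{5}$$
The least defect over all weights is denoted by $\varepsilon^\ast$.

Minimizing the defect is a convex problem in the variables $\chi_k(i)^2$ and involves no dynamics. We set
$$\psi(\mu)=\sqrt{\mu^2+2\varepsilon d(d+\mu)}, \tag{6}$$
and write $\psi^\ast$ when $\varepsilon=\varepsilon^\ast$.

## III. Data-Driven Framework

### A. Data-Based Representation

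In one experiment on subsystem $i$, with $p_i=0$ but with $\gamma_i$ active, we sample $u_i$, $w_i$, $Z_i$, and $\dot x_i$. The samples form the columns of $U_i$, $W_i$, $\Delta_i$, and $\dot X_i$. If $\Gamma_i$ contains the unknown samples of $\gamma_i$, then
$$Y_i:=\dot X_i-D_iW_i=A_i\Delta_i+B_i(U_i+\Gamma_i). \tag{7}$$

**Assumption 1 (Data Richness).** A bound $g_i\ge\|\Gamma_i\|$ is known, and $[\Delta_i;U_i]$ has a right inverse $[G_i\;\;Q_i]$, partitioned accordingly, with $\vartheta_i:=g_i\|Q_i\|<1$.

For $g_i=0$, this is the rank condition used in [1].

**Lemma 1 (Exact Recovery of the Unactuated Dynamics).** *Under Assumption 1, let $\hat A_i=Y_iG_i$, $\hat B_i=Y_iQ_i$, and $C_i=\hat B_i^\dagger$. Then*
$$\Pi_i=I-\hat B_iC_i,\qquad \Pi_i\hat A_i=\Pi_iA_i,\qquad C_iB_i=(I+\Gamma_iQ_i)^{-1}.$$
*In particular, the data determine $\Pi$ and $\bar A(\cdot)$ exactly.*

*Proof.* Multiplying (7) by $G_i$ and by $Q_i$ gives
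$$\hat A_i=A_i+B_i\Gamma_iG_i,\qquad \hat B_i=B_i(I+\Gamma_iQ_i). \tag{8}$$
Since $\|\Gamma_iQ_i\|<1$, the matrix $\hat B_i$ has full column rank and the same range as $B_i$. The three identities follow. ∎

### B. Data-Driven ISM Control

We use the ISM principle of [16] with the orthogonal projection of [17]. Given a continuous signal $v_i$, to be designed in Section IV, let
$$\begin{aligned}
&\sigma_i=C_ix_i+\zeta_i,\qquad \dot\zeta_i=-v_i,\qquad \zeta_i(0)=-C_ix_i(0),\\
&u_i=u_i^\ast-\Theta_i\frac{\sigma_i}{|\sigma_i|},\qquad u_i^\ast=v_i-C_i(\hat A_iZ_i+D_iw_i),\\
&\Theta_i=\frac{\theta_0+\bar\gamma_i+g_i|b_i|}{\sqrt{1-\vartheta_i^2}},\qquad b_i=G_iZ_i+Q_iu_i^\ast,
\end{aligned} \tag{9}$$
where $\theta_0>0$. At $\sigma_i=0$, the term $\sigma_i/|\sigma_i|$ stands for the closed unit ball. Solutions are those of the resulting differential inclusion.

**Lemma 2 (Motion Equation in Sliding Mode).** *Under Assumption 1, every solution of (1), (9) satisfies $\sigma\equiv0$ and, almost everywhere,*
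$$\dot x=\bar A(x)x+\hat Bv+p. \tag{10}$$

*Proof.* We omit the index $i$ and set $R=\Gamma Q$. From (8) and $Cp=0$,
$$\dot\sigma=-u^\ast+CB(u+\gamma-\Gamma GZ)=(I+R)^{-1}\Big(-\Theta\frac{\sigma}{|\sigma|}+\gamma-\Gamma b\Big).$$
For $\sigma\ne0$, let $s=(I+R)^{-\top}\sigma$. Then $|\sigma-s|\le\vartheta|s|$, and therefore
$$2s^\top\sigma\ge|\sigma|^2+(1-\vartheta^2)|s|^2\ge2\sqrt{1-\vartheta^2}\,|s||\sigma|.$$
It follows that $\sigma^\top\dot\sigma\le-\theta_0|s|$. As $\sigma(0)=0$, we obtain $\sigma\equiv0$, so $C\dot x=v$. The identity $\dot x=\Pi\dot x+\hat BC\dot x$ now gives (10). ∎

### C. Data-Driven Design on a Cluster

For $S\subseteq\mathcal V$, a subscript $S$ denotes the principal block on $S$. Let $\bar D_S$ be the block of $\bar A$ with rows in $S$ and columns outside $S$. For a level $\nu>0$, problem $\mathcal P(S,\nu)$ asks for a constant matrix $\Phi\succ0$ such that, for all $x$,
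$$\Pi_SH_S(x)\Pi_S\preceq0,\qquad H_S=\mathrm{He}(\bar A_S\Phi)+\Phi^2+\nu^2I-\bar D_S\bar D_S^\top. \tag{11}$$
Only the data of the subsystems in $S$ enter (11), and a Schur complement makes it linear in $\Phi$. For matched networks it is a semidefinite program (SDP). Otherwise it is a state-dependent linear matrix inequality. From a solution, define
$$\begin{aligned}
P&=\Phi^{-1},& K&=-\tfrac12C_SH_S(I+\Pi_S)P,\\
L&=-\bar D_S^\top P,& F&=\bar A_S+\hat B_SK+\bar D_SL .
\end{aligned}\tag{12}$$

**Lemma 3 (Cluster Dissipation).** *If (11) holds, then for all $x$, $\xi$, and $e$,*
$$2\xi^\top P\big(F(x)\xi+e\big)\le-|\xi|^2-|L(x)\xi|^2+|e|^2/\nu^2. \tag{13}$$

*Proof.* We omit $S$. Since $\hat BC=I-\Pi$ and $\frac12\mathrm{He}\big((I-\Pi)H(I+\Pi)\big)=H-\Pi H\Pi$,
$$\mathrm{He}(F\Phi)=\Pi H\Pi-\Phi^2-\nu^2I-\bar D\bar D^\top .$$
Hence $\mathrm{He}(PF)\preceq-I-\nu^2P^2-L^\top L$, and Young's inequality yields (13). ∎

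**Remark 1 (Neighbors as Inputs).** An ISS design treats the neighbors as adversaries. In (12), their states are instead *virtual control inputs* $L\xi$. This optimism is what makes (11) a necessary condition. The actual neighbors do not obey these commands, and the overlap between clusters keeps the resulting error small.

## IV. Compositional Framework

Let $P_k,K_k,L_k,F_k$ be the matrices (12) for $S_k$. Define $J_kx=(\chi_k(i)x_i)_{i\in S_k}$, so that $\sum_kJ_k^\top J_k=I$. Each cluster carries a controller state $\eta_k$, with $\eta_k(0)=0$ and
$$\begin{aligned}
&r=x-\sum_kJ_k^\top\eta_k,\qquad \xi_k=\eta_k+J_kr,\\
&\dot\eta_k=F_k(x)\xi_k+J_kr,\qquad v_i=\sum_{k:\,i\in S_k}\chi_k(i)\big(K_k(x)\xi_k\big)_i .
\end{aligned}\tag{14}$$
The signals $r_i$ and $v_i$ involve only the clusters containing $i$. The matrices of a cluster depend only on the states of its members and their neighbors.

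**Theorem 1 (Compositional Result).** *Let Assumption 1 hold, let the coupling strength be at most $d$, and let the weights have defect $\varepsilon$. Suppose that, for some $\mu>0$, the problem $\mathcal P(S_k,\psi(\mu))$ is feasible for every $k$. Then the controller (9), (14) enforces $\sigma\equiv0$, and the following hold for all matched perturbations allowed by Definition 1.*

*(a) If $|p(x,t)|\le\rho|x|$ with $\rho<\mu$, then all solutions extend to $[0,\infty)$ and*
$$|x(t)|^2\le\frac{\alpha_2}{\alpha_1}e^{-\kappa t}|x(0)|^2,\qquad \kappa=\frac1{\alpha_2}\Big(1-\frac{\psi(\rho)^2}{\psi(\mu)^2}\Big)>0,$$
*where $\alpha_1=\min_k\lambda_{\min}(P_k)$ and $\alpha_2=\max_k\lambda_{\max}(P_k)$. The controller states also decay exponentially.*

*(b) If $p$ depends only on time and $x(0)=0$, then all solutions extend to $[0,\infty)$ and $\mu\|x\|_2\le\|p\|_2$.*

*Proof.* Solutions exist locally and can be continued while they remain bounded [18, §7]. By Lemma 2, they satisfy $\sigma\equiv0$ and (10). Set $\nu=\psi(\mu)$ and $e=r+\dot r$. From (14),
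$$x=\sum_kJ_k^\top\xi_k,\qquad \dot\xi_k=F_k\xi_k+J_ke,\qquad e=\dot x-\sum_kJ_k^\top F_k\xi_k .$$

We first compute $e$. Extend $\xi_k$ to a network vector $\hat\xi_k$ by placing $L_k\xi_k$ outside $S_k$. Then $x_j=\sum_k\chi_k(j)\hat\xi_{k,j}$ and
$$\Big(\sum_kJ_k^\top F_k\xi_k\Big)_i=\sum_k\chi_k(i)(\bar A\hat\xi_k)_i+\hat B_iv_i .$$
Subtracting this from (10) cancels the inputs and the diagonal blocks $\bar A_{ii}(x)$, whatever their growth:
$$e_i=p_i+\sum_{j\in N_i}\sum_k\big(\chi_k(j)-\chi_k(i)\big)\bar A_{ij}\hat\xi_{k,j}. \tag{15}$$
Let $y_{k,j}=\hat\xi_{k,j}-\chi_k(j)x_j$. Since $\sum_k\chi_k(j)y_{k,j}=0$, we have $\sum_k|\hat\xi_k|^2=|x|^2+|y|^2$, and (15) becomes
$$e_i=p_i+\sum_{j\in N_i}(1-c_{ij})\bar A_{ij}x_j+\sum_{j\in N_i}\sum_k\big(c_{ij}\chi_k(j)-\chi_k(i)\big)\bar A_{ij}y_{k,j}.$$

To bound these sums, take any vectors $\theta_{ij}$ with $|\theta_{ij}|\le\theta$, and consider the linear map
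$$M:\;y\mapsto\Big(\sum_{j\in N_i}\sum_k\theta_{ij,k}\bar A_{ij}y_{k,j}\Big)_i .$$
The $(i,l)$ block of $MM^\top$ is $\sum_{j\in N_i\cap N_l}\theta_{ij}^\top\theta_{lj}\,\bar A_{ij}\bar A_{lj}^\top$. By (3), the block norms in each row of this symmetric matrix sum to at most $\theta^2d^2$. Thus $\|M\|\le\theta d$.

We apply this bound to the scalars $1-c_{ij}\in[0,\varepsilon]$ and to the vectors $c_{ij}\chi(j)-\chi(i)$, whose squared norms are $1-c_{ij}^2\le2\varepsilon-\varepsilon^2$. With $\delta=d\sqrt{2\varepsilon-\varepsilon^2}$, we obtain
$$|e|\le|p|+\varepsilon d|x|+\delta|y|. \tag{16}$$
Note that $\psi(s)^2=(s+\varepsilon d)^2+\delta^2$. For $V=\sum_k\xi_k^\top P_k\xi_k$, summing (13) and using $\sum_k|J_ke|^2=|e|^2$ gives
$$\dot V\le-|x|^2-|y|^2+|e|^2/\nu^2. \tag{17}$$

For (a), (16) and the Cauchy–Schwarz inequality give $|e|^2\le\psi(\rho)^2(|x|^2+|y|^2)$. Moreover,
$$|x|^2\le\sum_k|\xi_k|^2\le|x|^2+|y|^2,\qquad \xi_k(0)=J_kx(0).$$
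Hence $\dot V\le-\kappa V$, and the stated estimate follows. The bound on $M$ with $\theta_{ij}=1$ shows that $\|L_k\|\le d\alpha_2$, so $y$ and $e$ decay exponentially. The same then holds for $r$, because $\dot r=-r+e$, and for $\eta_k=\xi_k-J_kr$ and $\zeta=-Cx$. In particular, no solution escapes in finite time.

For (b), two applications of the Cauchy–Schwarz inequality give
$$\frac{|e|^2}{\nu^2}\le|y|^2+\frac{(|p|+\varepsilon d|x|)^2}{(\mu+\varepsilon d)^2}\le|y|^2+\frac{|p|^2/\mu+\varepsilon d|x|^2}{\mu+\varepsilon d}.$$
Therefore
$$\dot V\le\frac{\mu}{\mu+\varepsilon d}\Big(\frac{|p|^2}{\mu^2}-|x|^2\Big).$$
This bounds $V$, and hence all states, on finite intervals. Integrating from $V(0)=0$ completes the proof. ∎

**Algorithm 1 (Data-driven design of the network controller).**

1. For each subsystem, collect the data in (7) and compute $\hat A_i$, $\hat B_i$, $C_i$, and $\Pi_i$.
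2. Obtain $d$ from (3), and choose the clusters, the weights, and $\mu>0$.
3. Solve $\mathcal P(S_k,\psi(\mu))$ independently for each $k$.
4. If all problems are feasible, implement (9) and (14). Otherwise, lower $\mu$ or enlarge the clusters.

**Remark 2 (Small Gain as a Special Case).** For a matched network with $p=0$, the construction admits scalings $\Omega=\mathrm{blkdiag}(q_iI)\succ0$ and $\Lambda=\mathrm{blkdiag}(\Lambda_i)\succ0$. Using the appropriate blocks, replace $\Phi^2$, $\nu^2I$, and $\bar D_S\bar D_S^\top$ in (11) by $\Phi\Omega\Phi$, $\Lambda$, and $\bar D_S\Omega^{-1}\bar D_S^\top$. Take $L=-\Omega^{-1}\bar D_S^\top P$. Then (17) becomes
$$\dot V\le-\sum_k\hat\xi_k^\top\Omega\hat\xi_k+e^\top\Lambda^{-1}e .$$
By (15), exponential stability follows if $\Lambda\succ\Sigma$, where
$$\Sigma_{il}=\sum_{j\in N_i\cap N_l}q_j^{-1}\big(\chi(j)-\chi(i)\big)^\top\big(\chi(j)-\chi(l)\big)\bar A_{ij}\bar A_{lj}^\top .$$

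Now assume the hypotheses of [1, Corollary 1], with $\Phi_i,\kappa_i,\mu_i$ as denoted there. Take one-node clusters and set
$$q_i=\kappa_i\lambda_{\min}(\Phi_i^{-1}),\qquad \Lambda_i=\mu_iI+\sum_{j\in N_i}\bar A_{ij}\bar A_{ij}^\top/q_j .$$
Since $q_i\Phi_i^2\preceq\kappa_i\Phi_i$, multiplying the Lyapunov inequality of [1] by $\Pi_i$ on both sides gives the scaled version of (11). Furthermore, $\Lambda-\Sigma=\mathrm{blkdiag}(\mu_iI)-\bar D\Omega^{-1}\bar D^\top$, where $\bar D$ is the off-diagonal part of $\bar A$. This matrix is positive definite, because the small-gain condition of [1] implies $\sum_i|(\bar Dx)_i|^2/\mu_i<x^\top\Omega x$ for $x\ne0$.

## V. Discussion

### A. Feasibility Analysis

For a matched network, let $\mathcal Z$ be the space of compactly supported Lipschitz functions $z$ on $[0,\infty)$ with $B^\top z\equiv0$. The value $z(0)$ need not vanish. Part (ii) below is a state-space form of the Toeplitz corona duality [19], which we prove with the storage-function argument of [20].

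**Theorem 2 (Necessity of the Cluster Inequalities).**

*(i) If the centralized problem $\mathcal P(\mathcal V,\nu)$ is feasible, then so is $\mathcal P(S,\nu)$ for every $S$.*

*(ii) For a matched network, $\mathcal P(S,\nu)$ is feasible for every $S$ and every $0<\nu<\mu^\ast$. Moreover,*
$$\mu^\ast=\inf_{0\ne z\in\mathcal Z}\frac{\|\dot z+\bar A^\top z\|_2}{\|z\|_2}. \tag{18}$$

*Proof.* For (i), let $\Phi$ solve the centralized problem, and let $\Xi$ be its block with rows in $S$ and columns outside $S$. Form $H_S$ from the principal block $\Phi_S\succ0$. The principal block of $H_{\mathcal V}$ on $S$ equals
$$H_S+(\bar D_S+\Xi)(\bar D_S+\Xi)^\top\succeq H_S .$$
Since $\Pi$ is block diagonal, (11) follows.

For (ii), the case $\Pi=0$ is trivial, with both sides of (18) infinite. Otherwise, denote the infimum by $m$. Let $\mu$ have the property in Definition 3, and apply it with $p=z\in\mathcal Z$. Integrating $\frac{d}{dt}(z^\top x)=(\dot z+\bar A^\top z)^\top x+|z|^2$ gives
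$$\|z\|_2^2\le\|\dot z+\bar A^\top z\|_2\|x\|_2\le\|\dot z+\bar A^\top z\|_2\|z\|_2/\mu .$$
Hence $\mu^\ast\le m$.

Next, fix $0<\nu<m$ and set $q(z)=\|\dot z+\bar A^\top z\|_2^2-\nu^2\|z\|_2^2$. This form is at least $(1-\nu^2/m^2)\|\dot z+\bar A^\top z\|_2^2$. It therefore dominates a positive multiple of $\|z\|_2^2+\|\dot z\|_2^2\ge|z(0)|^2$.

The function $z_0\mapsto\inf\{q(z):z(0)=z_0\}$ inherits the parallelogram law from $q$, so it is a positive definite quadratic form on $\ker B^\top$. Write it as $z_0^\top\Phi_0z_0$, with $\Phi_0=\Pi\Phi_0\Pi$ symmetric. Comparing with paths that begin with a segment $z_0+th$, and letting its duration tend to zero, gives
$$0\le|h+\bar A^\top z_0|^2-\nu^2|z_0|^2+2h^\top\Phi_0z_0\quad\text{for all } z_0,h\in\ker B^\top. \tag{19}$$
Define
$$\Phi=\Phi_0-\mathrm{He}\big((I-\Pi)\bar A^\top\Pi\big)+\tau(I-\Pi),$$
which is positive definite for large $\tau$. The vector $h=-(\Phi+\bar A^\top)z_0=-(\Phi_0+\Pi\bar A^\top)z_0$ lies in $\ker B^\top$, and $h^\top\Phi_0z_0=h^\top\Phi z_0$. For this choice, (19) reads $z_0^\top H_{\mathcal V}z_0\le0$. Thus $\mathcal P(\mathcal V,\nu)$ is feasible.

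Lemma 3 with $S=\mathcal V$ and $e=p$ then gives $\mu^\ast\ge\nu$. Hence $\mu^\ast=m$, and (i) completes the proof. ∎

### B. Conservatism Analysis

For matched networks, Theorems 1 and 2 show that the design with optimal weights attains every $\mu>0$ with $\psi^\ast(\mu)<\mu^\ast$. We now show that no method based on separate cluster tests has a better worst-case guarantee.

Call $T\in\mathbb R^{N\times N}$ a *link matrix* if it is symmetric, entrywise nonnegative, supported on the edges of $\mathcal G$, and satisfies $\lambda_{\max}(T)=1$.

**Lemma 4 (Dual Formula for the Defect).** *With the minimum taken over link matrices,*
$$1-\varepsilon^\ast=\min_T\max_k\lambda_{\max}(T_{S_k}). \tag{20}$$

*Proof.* Set $c=1-\varepsilon^\ast$. Take optimal weights, a link matrix $T$, and a unit vector $\varphi\ge0$ with $T\varphi=\varphi$. With $\chi_k\varphi$ denoting the entrywise product,
$$c\le\sum_{i,j}T_{ij}\varphi_i\varphi_jc_{ij}=\sum_k(\chi_k\varphi)^\top T(\chi_k\varphi)\le\max_k\lambda_{\max}(T_{S_k}).$$

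For the converse, put $\pi_k(i)=\chi_k(i)^2$. Let $\omega$ range over the symmetric nonnegative matrices supported on the edges whose entries sum to one. The function
$$f(\pi,\omega)=\sum_{i,j}\omega_{ij}\sum_k\sqrt{\pi_k(i)\pi_k(j)}$$
is continuous, concave in $\pi$, and linear in $\omega$. By the minimax theorem, some $\omega$ satisfies $\max_\pi f(\pi,\omega)=c$.

For $b\in\mathbb R^N_{\ge0}$, let $g(b)$ be this maximum when the normalization is changed to $\sum_k\pi_k(i)=b_i$. The function $g$ is nonnegative, concave, and positively homogeneous. A supergradient $y$ at $b=\mathbf 1$ therefore satisfies $y^\top\mathbf 1=c$, $g(b)\le y^\top b$, and $y\ge0$. If $s\ge0$ is supported in $S_k$, choosing $\pi_k(i)=s_i^2$ and all other $\pi_l=0$ yields $s^\top\omega s\le\sum_iy_is_i^2$.

For $t>0$, let $R_t=\mathrm{diag}(y_i+t)$ and $T_t=R_t^{-1/2}\omega R_t^{-1/2}$. The last inequality and the Perron–Frobenius theorem give $\lambda_{\max}((T_t)_{S_k})\le1$. The test vector $R_t^{1/2}\mathbf 1$ gives $\lambda_{\max}(T_t)\ge1/(c+Nt)$. Link matrices form a compact set, so $T_t/\lambda_{\max}(T_t)$ has a limit point as $t\to0$. This limit point attains (20). ∎

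**Definition 5 (Cluster-Wise Certificate).** Fix $\mathcal G$, the clusters, $d>0$, and $\mu\ge0$. Let $\mathfrak N$ be the class of matched networks on $\mathcal G$ with coupling strength at most $d$. A *cluster-wise certificate* assigns a yes/no test to each cluster. The test may depend arbitrarily on the fixed objects, the state dimensions, and the exact equations of the subsystems in that cluster. A network is *accepted* if it passes all tests. The certificate is *valid* if every accepted network in $\mathfrak N$ has $\mu^\ast>\mu$.

For $\mu=0$, every correct cluster-wise certificate of stabilizability is valid in this sense.

**Theorem 3 (Exact Worst-Case Conservatism).** *For every graph, every cluster family, every $d>0$, and every $\mu\ge0$, the following hold.*

*(i) The tests "$\mathcal P(S_k,\nu)$ is feasible for some $\nu>\psi^\ast(\mu)$" form a valid certificate. It accepts every network in $\mathfrak N$ with $\mu^\ast>\psi^\ast(\mu)$.*

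*(ii) Every valid cluster-wise certificate rejects some linear network in $\mathfrak N$ with $\mu^\ast\ge\psi^\ast(\mu)$.*

*Proof.* Feasibility of (11) is preserved when $\nu$ decreases. If all tests in (i) are passed, the problems are thus feasible at a common level $\psi^\ast(\mu')$ with $\mu'>\mu$. The proof of Theorem 1(b), applied to (10) with $\hat B=B$, gives $\mu^\ast\ge\mu'$. The acceptance claim follows from Theorem 2(ii).

For (ii), let $T$ attain (20), and let $\varphi\ge0$ be a unit vector with $T\varphi=\varphi$. Give subsystem $i$ a state whose coordinates are indexed by $N_i\cup\{i\}$. If $\varphi_i=0$, let $\dot x_i=u_i$. Otherwise, define the unit vector $a_i$ by $a_{ii}=0$ and $a_{ij}=\sqrt{T_{ij}\varphi_j/\varphi_i}$ for $j\in N_i$. Let the columns of $B_i$ be a basis of $a_i^\perp$, and set
$$\dot x_i=-\beta x_i+d\,a_i\sum_{j\in N_i}a_{ij}(x_j)_i+B_iu_i,\qquad \beta=d+\mu. \tag{21}$$
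Call this network $\Upsilon$. Different subsystems read different coordinates of $x_j$, so the terms with $l\ne i$ in (3) vanish. The remaining terms sum to at most $d^2$, and hence $\Upsilon\in\mathfrak N$.

The elements of $\mathcal Z$ have the form $z_i=s_ia_i$ for scalar functions $s_i$, with $z_i=0$ and $s_i=0$ wherever $\varphi_i=0$. Let $\bar D$ be the off-diagonal part of $\bar A$. Since $a_{ij}a_{ji}=T_{ij}$ on the support of $\varphi$, any two such vectors $z,z'$ satisfy
$$|\bar D^\top z|=d|s|,\qquad z'^\top\bar D^\top z=d\,s'^\top Ts .$$
Expanding $|\dot z-\beta z+\bar D^\top z|^2$ and integrating gives
$$\|\dot z+\bar A^\top z\|_2^2=\|\dot s\|_2^2+s(0)^\top(\beta I-dT)s(0)+\int_0^\infty s^\top\big((\beta^2+d^2)I-2\beta dT\big)s\,dt. \tag{22}$$

For $s(t)=\max\{1-t/\tau,0\}\varphi$, the right-hand side equals $1/\tau+\mu+\mu^2\tau/3$, while $\|z\|_2^2=\tau/3$. Letting $\tau\to\infty$ in (18) shows that $\Upsilon$ has margin at most $\mu$. A valid certificate must therefore reject $\Upsilon$, say at cluster $S_k$.

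Now replace every subsystem outside $S_k$ by $\dot x_i=u_i$. The new network belongs to $\mathfrak N$ and fails the same test. Its space $\mathcal Z$ consists of the previous functions that are supported in $S_k$, and (22) is unchanged for them. Since $\beta I-dT\succeq0$ and $\lambda_{\max}(T_{S_k})\le1-\varepsilon^\ast$, its squared margin is at least
$$\beta^2+d^2-2\beta d(1-\varepsilon^\ast)=\mu^2+2\varepsilon^\ast d(d+\mu)=\psi^\ast(\mu)^2. \qquad ∎$$

**Remark 3 (Scope of the Lower Bound).** Part (ii) places no limit on the computation performed by a test. It does not cover procedures that aggregate numerical information over the whole network, such as computing the spectral radius of a gain matrix. It is also a worst-case statement, so another certificate may do better on a particular network.

### C. Scalability Analysis

The defect is explicit for common topologies. Define the window $s(t)=\sqrt{2/(\ell+1)}\,\sin\frac{\pi t}{\ell+1}$ for $t=1,\dots,\ell$, and let it vanish at all other integers. Then
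$$\sum_ts(t)^2=1,\qquad \sum_ts(t)s(t+1)=\cos\frac\pi{\ell+1}.$$
*Clusters of width $\ell$* are defined as follows.

- On a line or a rooted tree with depth function $h$, take the connected components of $\{i:1\le h(i)-t\le\ell\}$ for $t\in\mathbb Z$, with weights $s(h(i)-t)$.
- On a ring with $N>\ell$, take all arcs of length $\ell$, with the same window. If $N\le\ell$, take a single cluster.
- On a rectangular grid, take its intersections with all lattice cubes of side $\ell$, with products of windows.

In each case, the two identities give
$$\varepsilon\le1-\cos\frac{\pi}{\ell+1}\le\frac{\pi^2}{2(\ell+1)^2}. \tag{23}$$

**Corollary 1 (GAS of Every Stabilizable Matched Network).** *Consider a matched network on one of these graphs, with data satisfying Assumption 1. Some controller renders it GAS for $p=0$ if and only if Algorithm 1 succeeds for some $\ell$ and $\mu>0$. Any width with $\ell+1>\pi d/\mu^\ast$ suffices. For $0<\mu^\ast<\infty$, the algorithm attains every positive*
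$$\mu<\mu^\ast-\frac{\pi^2d(d+\mu^\ast)}{\mu^\ast(\ell+1)^2}.$$

*Proof.* Success implies GAS by Theorem 1. Conversely, GAS implies $\mu^\ast>0$. By (23), the stated width gives $\psi(0)<\mu^\ast$, so Theorem 2 applies for small $\mu>0$. The last claim follows from $\psi(\mu)^2\le\mu\mu^\ast+2\varepsilon d(d+\mu^\ast)$ for $\mu\le\mu^\ast$. ∎

The required width depends on the network only through $d/\mu^\ast$. For fixed $\ell$, bounded degrees, and bounded subsystem dimensions, there are $O(N)$ SDPs, each of size independent of $N$. On trees, this size can grow exponentially with $\ell$.

Lemma 4 also identifies topologies on which conservatism persists. Taking $T$ to be the normalized adjacency matrix gives two bounds.

- On the fully connected graph, clusters of at most $n_c$ nodes have $\varepsilon^\ast\ge1-(n_c-1)/(N-1)$.
- On a $q$-regular graph with $q\ge3$, clusters that induce forests have $\varepsilon^\ast\ge1-2\sqrt{q-1}/q>0$, because a forest of maximum degree at most $q$ has spectral radius at most $2\sqrt{q-1}$.

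By Theorem 3, no cluster-wise certificate avoids the corresponding loss.

### D. Noisy Derivative Samples

Exact convergence also survives unmatched errors in the data, under an additional test for which we claim no optimality.

Consider the class of [1], with $Z_i=[x_i;\mathcal M_i(x_i)]$, matched $\mathcal M_i$, and $p=0$. Let (7) contain a further error $E_i$ with $\|E_i\|\le h_i$. Compute $\hat A_i,\hat B_i,C_i$ as before, and redefine $\Pi_i=I-\hat B_iC_i$. Let $G_i^1$ and $\hat A_i^1$ be the columns of $G_i$ and $\hat A_i$ that multiply $x_i$, and build $\bar A$ from the rows $\Pi_i[\hat A_i^1\;\;D_i]$. Set
$$\beta_i=h_i\|C_i\|\|Q_i\|,\qquad \omega_i=\frac{\vartheta_i+\beta_i}{1-\vartheta_i},\qquad \bar u_i=v_i-C_i(\hat A_i^1x_i+D_iw_i).$$
Both $x$ and $v$ are known linear functions of $\xi=(\xi_k)_k$. Let $\lambda$ bound the norm of the map $\xi\mapsto\big(h_i(G_i^1x_i+Q_i\bar u_i)/(1-\beta_i)\big)_i$.

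**Proposition 1 (Robustness to Noise).** *Suppose that the hypotheses of Theorem 1 hold for these matrices, each $\hat B_i$ has full column rank, each $\omega_i<1$, and $\psi(0)+\lambda<\psi(\mu)$. Then (9), (14) with*
$$\Theta_i=\frac{\theta_0+2\bar\gamma_i+(2g_i+h_i\|C_i\|)|b_i|}{1-\omega_i}$$
*renders the origin globally exponentially stable.*

*Proof.* We omit $i$ and set $R=\Gamma Q$. Now $CB=(I-CEQ)(I+R)^{-1}$, so $\|CB-I\|\le\omega$. Since
$$\dot\sigma=CB\big(-\Theta\sigma/|\sigma|+\gamma-\Gamma b\big)-CEb,$$
we have $\sigma^\top\dot\sigma\le-\theta_0|\sigma|$, and hence $\sigma\equiv0$.

The nonlinearity is matched and $I+R$ is invertible. Thus, for some $\tilde u$,
$$\dot x=\hat A^1x+Dw+\hat B\tilde u-n,\qquad n=E(G^1x+Q\tilde u).$$
The identity $C\dot x=v$ gives $\tilde u=\bar u+Cn$, so $(1-\beta)|n|\le h|G^1x+Q\bar u|$.

At the network level, (10) therefore holds with $p=-\Pi n$ and $|p|\le\lambda|\xi|$. By (16), $|e|^2\le(\psi(0)+\lambda)^2(|x|^2+|y|^2)$, and the proof of Theorem 1(a) applies. ∎

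## VI. Case Study

Consider the ring of [1] with $N\ge3$ and a general coupling weight $c$:
$$\begin{aligned}
\dot x_{i_1}&=f(x_{i_1})+x_{i_2}+c\,x_{(i-1)_2},\\
\dot x_{i_2}&=x_{i_1}^2+x_{i_1}x_{i_2}+\ln(1+x_{i_2}^2)+x_{i_1}\cos x_{i_2}+c\,x_{(i-1)_1}+u_i+20\sin(100t).
\end{aligned}$$
The case treated in [1] is $f(s)=s$ and $c=0.01$. We allow any $f$ in the span of the dictionary with $f(s)/s\le\bar a$ for some $\bar a$, such as the unmatched nonlinearity $f(s)=s+5\sin s-s^3$. Here $d=|c|$. By Lemma 1, all data satisfying Assumption 1 lead to the same inequalities (11), which we solve analytically.

### A. Failure of Small-Gain Reasoning

Let $f(s)=s$. For $c=-1$, the sum $\sum_ix_{i_1}$ equals its own derivative under every input, so the ring cannot be stabilized. A small-gain certificate that bounds each neighbor's effect through its norm remains valid when the links are attenuated or change sign. For $|c|\ge1$, it would thus also certify $c=-1$. Consequently, no such certificate exists for $|c|\ge1$, and in particular the hypotheses of [1] fail for all data.

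### B. Cluster Design

Take arcs of length $\ell<N$, so that $\varepsilon=1-\cos\frac\pi{\ell+1}$. Let $M$ be the $\ell\times\ell$ matrix with ones on the diagonal and $c$ on the subdiagonal. Listing the components $x_{i_1}$ first, choose
$$\Phi=\begin{bmatrix}\tau I&-M\\-M^\top&\tau'I\end{bmatrix},\qquad \tau>0,\quad \tau'>\|M\|^2/\tau .$$
The only nonzero block of $\Pi_SH_S\Pi_S$ is
$$2\tau\,\mathrm{diag}\big(f(x_{i_1})/x_{i_1}\big)+(\tau^2+\nu^2)I-\mathrm{tridiag}(c,\,1+c^2,\,c).$$
The tridiagonal matrix has least eigenvalue $(|c|-1)^2+2\varepsilon|c|$. Hence (11) holds for small $\tau$ whenever $\nu^2$ is below this value. Substituting $\nu=\psi(\mu)$ gives the following.

| Coupling | Cluster width | Attained levels $\mu>0$ |
|---|---|---|
| $\lvert c\rvert<1$ | $\ell=1$ | $\mu<1-\lvert c\rvert$ |
| $\lvert c\rvert>1$ | any $\ell<N$ with $2\varepsilon<1-1/\lvert c\rvert$ | $\mu<\lvert c\rvert-1-2\varepsilon\lvert c\rvert$ |

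For $\ell=4$, we have $\varepsilon<0.191$. Clusters of four subsystems therefore stabilize the ring for every $|c|\ge2$ and every $N\ge5$.

## VII. Conclusion

We replaced the small-gain condition in data-driven ISM control of networks by independent inequalities on overlapping clusters. The design tolerates matched perturbations in the data, admits unmatched nonlinearities, and attenuates unmatched perturbations with a prescribed gain. For matched networks with a given coupling bound, its worst-case loss relative to the best centralized controller equals the least loss possible for any cluster-wise certificate. The corresponding exact limit remains open for data with unmatched noise, and for unmatched nonlinearities when the benchmark is an arbitrary nonlinear controller.
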